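# Decentralized adaptive synchronization with an unbounded leader: exact conditions and counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed-gradient controller of Fradkov and Junussov for a weakly coupled network of matched passive Lurie systems is considered, with globally Lipschitz nonlinearities. Their synchronization theorem does not restrict the input of the leader. We determine how far it extends beyond bounded inputs. Synchronization is shown to be equivalent to a property of one linear system per node. A bound $|\dot{\bar\sigma}|\le F(|\bar\sigma|)$ on the output–input vector of the leader, with $F$ positive and nondecreasing, guarantees synchronization if and only if $F(r)=O(r)$. An added nondecreasing damping gain $K(|\bar\sigma|)$ guarantees it for all inputs if and only if $K$ grows at least linearly. Finally, synchronization can fail for a first-order linear leader whose input comes from a linear exosystem and grows like $t$, the slowest growth possible for such an input. In this example it holds for almost all phases of the exosystem and fails for a dense set of them.

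## 1 Introduction

Leaders with unbounded trajectories arise naturally in the control of networks. A formation may accelerate, a reference generator may have multiple poles on the imaginary axis, and a chaotic circuit may start outside the basin of its attractor. Passivity-based decentralized adaptive controllers were designed for identical Lurie nodes in [2] and for nonidentical nodes in [1]. Delays and disturbances were treated in [3].

Theorem 2 of [1] is stated for any input specified in advance. Its proof treats the error equations as independent of time, although the leader's output and input enter them as coefficients. For bounded inputs this is harmless. The error is square integrable and has a bounded derivative, so it tends to zero. Boundedness of the regressor is also assumed in the classical analysis of adaptive error equations [4] and in its more recent refinements [5]. Without it, the Lyapunov function does not exclude an infinite sequence of short error spikes of fixed height.

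In this paper we find out when such spikes occur. We work under passivity, matching and weak coupling conditions as in [1], and take the nonlinearity to be globally Lipschitz. Theorem 1 gives a necessary and sufficient condition for synchronization with a given leader trajectory. Theorem 2 extends the result of [1] to signals with a bounded relative rate of change, and shows that this condition is sharp for every such network. Theorem 3 finds the least order of additional damping that removes all restrictions on the input. The usual nonlinear damping is quadratic in the regressor [6], while the exact order here is linear.

The main example is Theorem 4. It shows that the conclusion of [1] can fail for a scalar linear node and an input $tP_1(t)+P_0(t)$, where $P_0,P_1$ are finite sums of sinusoids. We know of no earlier counterexample of this kind. Two ideas are borrowed from the physics of two-level systems: resonant Rabi pulses [7], and interference in the parabolic level crossing model [8]. The facts needed about them are proved below.

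## 2 Auxiliary results

Norms $|\cdot|$ are Euclidean. We write $a\lesssim b$ if $a\le cb$ for a constant $c$, and $a\asymp b$ if also $b\lesssim a$. The spaces $L_1,L_2$ are taken on a half-line $[t_0,\infty)$.

### 2.1 Admissible functions

For $s\in\mathbb R^{l+1}$ introduce the skew-symmetric matrix
$$J(s)=\begin{pmatrix}0&s^{\rm T}\\-s&0\end{pmatrix}.$$

**Definition 1.** Let $s(t)$ be measurable and locally bounded. A bounded function $X=\mathrm{col}(e,p)$ on a half-line, with scalar $e\in L_2$, is *admissible for $s$* if it is locally absolutely continuous apart from isolated jumps of finite total size, and
$$\dot X=J(s)X+\mathrm{col}(f,0)+h,\qquad f\in L_2,\quad h\in L_1.\tag{1}$$
The function $s$ is *regular* if $e(t)\to0$ for every admissible $X$.

Adding an $L_2$ function $r$ to $s$ does not change the admissible functions, because $r^{\rm T}p\in L_2$ and $re\in L_1$.

**Lemma 1.** *For admissible $X,Y$ the limit $[X,Y]=\lim_{t\to\infty}X^{\rm T}Y$ exists. If $s$ is not regular, there is an admissible $Y$ with $[Y,Y]=1$ such that $[X,Y]=0$ for every admissible $X$ with $e_X\to0$.*

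*Proof.* By skew symmetry,
$$\frac{d}{dt}X^{\rm T}Y=f_Xe_Y+f_Ye_X+h_X^{\rm T}Y+h_Y^{\rm T}X\in L_1,\tag{2}$$
and the jumps of $X^{\rm T}Y$ are summable. So the limit exists. It is a positive semidefinite form whose null vectors are the admissible functions tending to zero. An orthonormal family has at most $l+2$ elements, so the quotient by the null vectors is a finite-dimensional Euclidean space. The functions with $e\to0$ form a subspace containing the null vectors. If this subspace is proper, take a unit vector orthogonal to it. ∎

Suppose that $s\ne0$ is $C^2$ and lies in a fixed plane. Let $\phi$ be its polar angle and $s^\perp$ its rotation through $\pi/2$. Define the *slow motion*
$$Y^0=\mathrm{col}(e^0,\ s^\perp/|s|),\qquad e^0=\dot\phi/|s|=\det(s,\dot s)/|s|^3.$$
Differentiation gives
$$\dot Y^0=J(s)Y^0+\mathrm{col}(\dot e^0,0),\qquad |e^0|\le\frac{|\dot s|}{|s|^2},\qquad|\dot e^0|\le\frac{|\ddot s|}{|s|^2}+\frac{3|\dot s|^2}{|s|^3}.\tag{3}$$

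### 2.2 A parabolic regressor

**Lemma 2.** *There exist $\mu>0$ and $\kappa\in(0,3)$ such that the system*
$$\frac{dX}{d\xi}=J\big(\mathrm{col}(\xi^2-\kappa,\ \mu)\big)X$$
*has a solution $X^*$ with $X^*(\xi)=\mathrm{col}(0,0,1)+O(1/|\xi|)$ as $\xi\to\pm\infty$. Its first component is not identically zero.*

*Proof.* Write $X=\mathrm{col}(e,v,a)$, $\Phi=\xi^3/3-\kappa\xi$ and $W=\exp(\mathrm i\Phi)(e+\mathrm iv)$. Then
$$W'=\mu\exp(\mathrm i\Phi)\,a,\qquad a'=-\mu\,\mathrm{Re}\big(\exp(-\mathrm i\Phi)W\big).$$
For $Z=\mathrm{col}(\mathrm{Re}\,W,\mathrm{Im}\,W,a)$ this reads $Z'=\mu\mathcal A(\xi)Z$, where $\mathcal A$ is skew-symmetric of norm one. Integration by parts gives
$$Q(\xi):=\int_{-\infty}^\xi\mathcal A=O\big((1+|\xi|)^{-2}\big),\qquad\xi\le0,$$
uniformly in $\kappa\in[0,3]$. The substitution $Z=(I+\mu Q)\tilde Z$ leads to
$$\tilde Z'=\mu^2(I+\mu Q)^{-1}\mathcal AQ\tilde Z.$$
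The coefficient is integrable on $(-\infty,0]$. Hence there is a solution, continuous in $\kappa$, with $Z=\mathrm{col}(0,0,1)+O(1/|\xi|)$ at $-\infty$. It satisfies
$$e(0)=\mu\int_{-\infty}^0\cos\Phi\,d\xi+O(\mu^2)=\pi\mu\,\mathrm{Ai}(-\kappa)+O(\mu^2).$$
For the Airy function, $\mathrm{Ai}(0)>0>\mathrm{Ai}(-3)$. So for small $\mu>0$ some $\kappa\in(0,3)$ gives $e(0)=0$.

Now $\mathrm{col}(-e(-\xi),v(-\xi),a(-\xi))$ solves the same system with the same value at $\xi=0$. It therefore equals $X$, which gives the behavior at $+\infty$. If $e\equiv0$, then $(v,a)\equiv(0,1)$ and $e'=\mu$, a contradiction. ∎

### 2.3 Diophantine approximation

For $y\in\mathbb R^{200}$ let $\langle y\rangle$ be the distance from $y$ to $\mathbb Z^{200}$ in the maximum norm. Put $\omega_k=2^{k/201}$, $k=1,\dots,200$. Together with $1$, these numbers form a basis of a real algebraic number field. The first statement below is the classical lower bound for such a basis. The second follows from the transference theorem applied to $2\omega$. See [9, Ch. V] for both.

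**Lemma 3.** *For integers $N\ge1$ one has $\langle N\omega\rangle\gtrsim N^{-1/200}$. For every $M\ge1$ and $\beta\in\mathbb R^{200}$ there is an even $N\in[M,3M]$ with $\langle N\omega+\beta\rangle\lesssim M^{-1/200}$. The constants are absolute.*

## 3 Main results

### 3.1 Problem statement. Closed-loop system

As in [1], the leader and the nodes $i=1,\dots,d$ are
$$\dot{\bar x}=A_L\bar x+B_L(\bar u+\psi_0(\bar y)),\qquad\bar y=C^{\rm T}\bar x,$$
$$\dot x_i=A_ix_i+B_iu_i+B_L\psi_0(y_i)+\sum_{j=1}^d\alpha_{ij}\varphi_{ij}(x_i-x_j),\qquad y_i=C^{\rm T}x_i.$$
States lie in $\mathbb R^n$, outputs lie in $\mathbb R^l$, and inputs are scalar. The input $\bar u$ is measurable and locally bounded. Put $\sigma_i=\mathrm{col}(y_i,\bar u)$ and $\bar\sigma=\mathrm{col}(\bar y,\bar u)$. The controller is
$$u_i=\tau_i^{\rm T}\sigma_i,\qquad\dot\tau_i=-e_i\Gamma_i\sigma_i,\qquad e_i=g^{\rm T}(y_i-\bar y),\qquad\Gamma_i=\Gamma_i^{\rm T}>0.\tag{4}$$
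The network *synchronizes* with a given leader trajectory if $z_i=x_i-\bar x\to0$ for all $i$ and all initial values $x_i(0),\tau_i(0)$.

The following assumptions are made throughout.

**A1)** The functions $\varphi_{ij}$ have global Lipschitz constants $L_{ij}$ and vanish at zero. The function $\psi_0$ is globally Lipschitz, and $g^{\rm T}(y-y')(\psi_0(y)-\psi_0(y'))\le0$ for all $y,y'$.

**A2)** $A_L=A_i+B_i\nu_i^{\rm T}C^{\rm T}$ and $B_L=\theta_iB_i\ne0$ for some $\nu_i\in\mathbb R^l$ and $\theta_i>0$.

**A3)** There are $\rho>0$ and $H=H^{\rm T}>0$, with condition number $\lambda_*$, such that
$$HA_L+A_L^{\rm T}H<-\rho H,\qquad HB_L=Cg,\qquad\max_i\sum_j|\alpha_{ij}|L_{ij}<\frac{\rho}{4d\lambda_*}.$$

*Remark 1.* In [1] the function $\psi_0$ need not be Lipschitz, and the coupling bound is written with the stability degree of $A_L$ in place of $\rho$. Our negative results include the case of zero coupling, where all hypotheses of [1, Theorem 2] hold.

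Let $\tilde\tau_i=\tau_i-\mathrm{col}(\nu_i,\theta_i)$, and let $w_i$ be the coupling term of node $i$. Then
$$\dot z_i=A_Lz_i+B_L\big(\theta_i^{-1}\tilde\tau_i^{\rm T}\sigma_i+\psi_0(y_i)-\psi_0(\bar y)\big)+w_i.\tag{5}$$
We call the equilibrium $z=0$, $\tilde\tau=0$ the *ideal state*. For
$$V=\tfrac12\sum_i\big(z_i^{\rm T}Hz_i+\theta_i^{-1}\tilde\tau_i^{\rm T}\Gamma_i^{-1}\tilde\tau_i\big)$$
the assumptions give
$$\dot V\le-\Big(\tfrac\rho2\lambda_{\min}(H)-2\lambda_{\max}(H)\sum_{i,j}|\alpha_{ij}|L_{ij}\Big)|z|^2=-c|z|^2,\qquad c>0.\tag{6}$$
Thus for every input the solutions exist for all $t\ge0$, the variables $z,\tilde\tau$ are bounded, and $z\in L_2$.

### 3.2 Synchronization conditions

Put $b=B_L^{\rm T}HB_L=g^{\rm T}C^{\rm T}B_L>0$ and
$$S_i=(b\Gamma_i/\theta_i)^{1/2},\qquad s_i(t)=S_i\bar\sigma(t).$$

**Theorem 1.** *Under A1–A3 the following statements are equivalent for any leader trajectory:*

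1. *the network synchronizes;*
2. *all the functions $s_i$ are regular;*
3. *for each $i$, every solution of the linear system $\dot e=-e+s_i^{\rm T}p$, $\dot p=-s_ie$ satisfies $e\to0$.*

*If they fail, every neighborhood of the ideal state contains a nonempty open set of initial conditions for which $z\not\to0$.*

*Proof.* Let $p_i=(b/\theta_i)S_i^{-1}\tilde\tau_i$. By (4) and (5), $X_i=\mathrm{col}(e_i,p_i)$ satisfies (1) with $s=s_i$ and
$$|f_i|\lesssim(1+|p_i|)|z|,\qquad|h_i|\lesssim|z|^2.\tag{7}$$
So $X_i$ is admissible, and regularity gives $e_i\to0$. The function $\zeta_i=z_i-B_Le_i/b$ lies in $L_2$. Its derivative $(I-B_Lg^{\rm T}C^{\rm T}/b)(A_Lz_i+w_i)$ is bounded. Hence $\zeta_i\to0$, and 2 implies 1.

Suppose $s_i$ is not regular, and take $Y$ from Lemma 1. Let $\varepsilon(t_0)$ be the sum of $\|e_Y\|_{L_2}$, $\|f_Y\|_{L_2}$, $\|h_Y\|_{L_1}$ and the jump sizes of $Y$, all on $[t_0,\infty)$. Then $\varepsilon(t_0)\to0$. Since $|Y|\to1$ and $e_Y\in L_2$, there are arbitrarily large $t_0$ with $|p_Y(t_0)|^2>1/2$.

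At such a time, start the network with $p_i=\delta p_Y(t_0)$, where $0<\delta\le1$, and with all other errors zero. For this state and all sufficiently close ones,
$$X_i(t_0)^{\rm T}Y(t_0)>\delta/2,\qquad V(t_0)\lesssim\delta^2.$$
By (6), $\sup|X_i|+\|z\|_{L_2}\lesssim\delta$. Now (2) and (7) give
$$\big|[X_i,Y]-X_i(t_0)^{\rm T}Y(t_0)\big|\lesssim\delta\varepsilon(t_0)+\|h_i\|_{L_1}\lesssim\delta\varepsilon(t_0)+\delta^2,\tag{8}$$
with constants independent of $t_0$ and $\delta$. Fix $t_0$ large. For all small $\delta$ we obtain $[X_i,Y]>0$, so $e_i\not\to0$.

The flow from time $0$ to $t_0$ is a homeomorphism between neighborhoods of the ideal state. This proves the last assertion, and that 1 implies 2.

Solutions of the linear system satisfy (1) with $f=-e$ and $h=0$, and obey $\frac d{dt}|X|^2=-2e^2$. The same two arguments show that 2 and 3 are equivalent. ∎

### 3.3 The limiting rate of change

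**Theorem 2.** *Let A1–A3 hold.*

(a) *The network synchronizes if $\bar\sigma$ differs by a bounded function from a locally absolutely continuous $\sigma^0$ with $|\dot\sigma^0|\lesssim1+|\sigma^0|$.*

(b) *Let $F>0$ be nondecreasing on $[0,\infty)$ with $\limsup_{r\to\infty}F(r)/r=\infty$, and let $\Psi(t)\to\infty$. There is a leader trajectory with locally Lipschitz input such that*
$$|\dot{\bar\sigma}|\le F(|\bar\sigma|),\qquad|\bar\sigma|\le\Psi(t)$$
*for almost all sufficiently large $t$, and with which the network does not synchronize.*

*Proof of* (a). Let $X=\mathrm{col}(e,p)$ be admissible for $s_i$. Put
$$s=S_i\sigma^0,\qquad\Omega=\sqrt{1+|s|^2},\qquad W=e+\mathrm i\,s^{\rm T}p/\Omega.$$
The derivatives of $\ln\Omega$ and $s/\Omega$ are bounded. Therefore (1) gives $\dot W+\mathrm i\Omega W\in L_\infty+L_2+L_1$.

Choose $\delta$ so small that $\Omega$ varies by a factor of at most $2$ on intervals of length $\delta$. On $[t_0,t_0+\delta]$, as $t_0\to\infty$,
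$$e(t)=x\Big(\int_{t_0}^t\Omega\Big)+O(\delta)+o(1),\qquad x(\phi)=\mathrm{Re}\big(\exp(-\mathrm i\phi)W(t_0)\big).$$
The identity $x(0)=2x(\phi)\cos\phi-x(2\phi)$ implies $x(0)^2\le5(x(\phi)^2+x(2\phi)^2)$. Integration over $[0,L/2]$ gives $\int_0^Lx^2\ge Lx(0)^2/15$ for every $L>0$. Take $L=\int_{t_0}^{t_0+\delta}\Omega$ and change variables to obtain
$$|e(t_0)|\le\sqrt{30/\delta}\,\|e\|_{L_2(t_0,\infty)}+O(\delta)+o(1).$$
Let $t_0\to\infty$ and then $\delta\to0$. Thus $s_i$ is regular, and Theorem 1 applies.

*Proof of* (b). **Response of the leader.** The map $\mathcal F(x)=A_Lx+B_L\psi_0(C^{\rm T}x)$ is Lipschitz and satisfies
$$(x-x')^{\rm T}H(\mathcal F(x)-\mathcal F(x'))\le-\tfrac\rho2(x-x')^{\rm T}H(x-x').\tag{9}$$
Hence every constant input $U$ has a unique equilibrium $x^*(U)$, which is Lipschitz in $U$. For $\bar u=U(t)+\dot q(t)$, the variable $\tilde x=\bar x-x^*(U)-B_Lq$ obeys
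$$\dot{\tilde x}=\mathcal F(x^*+\tilde x)-\mathcal F(x^*)+O(|q|+|\dot U|).$$
If $q,\dot U\in L_2$, then (9) gives $\tilde x\in L_2$ and $\tilde x\to0$. Consequently
$$s_1-s^*(U)-m\dot q\in L_2,\tag{10}$$
where $s^*(U)=S_1\mathrm{col}(C^{\rm T}x^*(U),U)$ and $m=S_1\mathrm{col}(0,1)$.

Let $\chi_0=-C^{\rm T}A_L^{-1}B_L$. It is nonzero, since $g^{\rm T}\chi_0>0$ by A3. We have $C^{\rm T}x^*=\chi_0\upsilon$, where $U=\upsilon-\psi_0(\chi_0\upsilon)$. Thus $|\upsilon|\asymp U$ for large $U$. So $s^*(U)$ and $m$ lie in a fixed plane. For large $U$, moreover, $|s^*(U)|\asymp U$ and the angle between their lines is bounded away from zero.

**The input.** For large $j$ choose increasing $r_j\ge j^4$ with $F(r_j)\ge j^3r_j$. Let $U\ge1$ be smooth, nondecreasing, and equal to $2r_j$ on $[t_j-1,t_j+2]$. Taking the $t_j$ far apart ensures
$$\dot U\in L_2,\qquad\dot U\to0,\qquad U=o(\Psi).$$
Let $\hat s$ be the convolution of $s^*(U(t))$ with a smooth probability density supported in $[-\frac12,\frac12]$. Then $\hat s-s^*(U)\in L_2$, the first two derivatives of $\hat s$ lie in $L_2\cap L_\infty$, and $|\hat s|\gtrsim1$. By (3), the slow motion $Y^0$ of $\hat s$ is admissible for $\hat s$.

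On $[t_j,t_j+1]$ the vector $\hat s$ is constant, of length $\Omega_j\asymp r_j$. Use the basis $\hat s/\Omega_j$, $\hat s^\perp/\Omega_j$. In it $Y^0=\mathrm{col}(0,0,1)$ and $m=\mathrm{col}(m',m'')$ with $|m''|\asymp1$. Choose a multiple $\ell_j\in[j^{-2},2j^{-2}]$ of $2\pi/\Omega_j$, and put $P_j=4\pi/(|m''|\ell_j)\asymp j^2$. With $t'=t-t_j$, define the $j$-th pulse by
$$q=(P_j/\Omega_j)(1-\cos\Omega_jt'),\qquad0\le t'\le\ell_j,$$
and put $q=0$ between the pulses.

Then $q\in L_2$, $q\to0$ and $\dot{\bar x}-B_L\dot q\to0$. Between the pulses $\dot{\bar\sigma}\to0$. On the $j$-th pulse $|\bar\sigma|\ge r_j$ and $|\dot{\bar\sigma}|\lesssim j^2r_j$. Also $|\bar\sigma|\lesssim U$. Both required bounds follow.

**The spikes.** On each pulse replace $Y^0$ by the solution $\mathrm{col}(e,v,a)$ of $\dot X=J(\hat s+m\dot q)X$ with the same initial value. For $W=\exp(\mathrm i\Omega_jt')(e+\mathrm iv)$ we have
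$$\dot W=-\mathrm im'\dot qW+m''\dot q\exp(\mathrm i\Omega_jt')a,\qquad\dot a=-m''\dot q\,\mathrm{Re}\big(\exp(-\mathrm i\Omega_jt')W\big).$$
The system with averaged coefficients has the solution
$$W=\mathrm i\sin(m''P_jt'/2),\qquad a=\cos(m''P_jt'/2).$$
The oscillating part of the coefficient matrix has a primitive $Q=O(P_j/\Omega_j)=O(j^{-2})$. Multiplying the state by $I-Q$ turns the system into the averaged one, which is skew-symmetric, with forcing $O(j^{-2}P_j)$. Since $P_j\ell_j=O(1)$, the true and averaged solutions differ by $O(j^{-2})$.

Thus the solution returns to $Y^0$ at $t'=\ell_j$ up to a jump $O(j^{-2})$. Within one period $2\pi/\Omega_j$ of $t'=\ell_j/4$, the value $|e|$ reaches $1-o(1)$. As $\sum\ell_j<\infty$, we have built a function admissible for $\hat s+m\dot q$ with $e\not\to0$. By (10), $s_1$ is not regular. ∎

*Remark 2.* By (9), $|\bar x(t)|\lesssim1+\sup_{[0,t]}|\bar u|$. So part (a) covers bounded inputs, polynomials and real exponentials.

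*Remark 3.* Part (a) also covers every trajectory of the Chua leader of [1, Section 4.2]. That leader is a bounded perturbation of the linear system with matrix
$$\begin{pmatrix}-31.2/7&15.6&0\\1&-1&1\\0&-30&0\end{pmatrix}.$$
By the Routh test this matrix has one stable and two unstable eigenvalues. So some trajectories escape to infinity, and the stable component is always bounded. The unstable invariant plane does not contain the cyclic vector $\mathrm{col}(0,0,1)$, which spans the kernel of the linear map $\bar x\mapsto\bar\sigma$. Hence the image of the unstable component can serve as $\sigma^0$.

### 3.4 The least additional damping

Keep the adaptation law of (4), and replace the control by
$$u_i=\tau_i^{\rm T}\sigma_i-K(|\bar\sigma|)e_i.\tag{11}$$
This uses only signals already available in (4).

**Theorem 3.** *Let A1–A3 hold and let $K\ge0$ be nondecreasing. Under (11) the network synchronizes with every leader trajectory if and only if $\liminf_{r\to\infty}K(r)/r>0$.*

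*Proof.* The right-hand side of (6) acquires the term $-\sum_i\theta_i^{-1}Ke_i^2$, and $\dot e_i$ acquires $-(b/\theta_i)Ke_i$. If the lower limit is positive, then $(1+|\bar\sigma|)e_i^2\in L_1$ and
$$\frac d{dt}|e_i|^3\le\mathrm{const}\cdot(1+|\bar\sigma|)e_i^2.$$
So $|e_i|$ has a limit, which is zero because $e_i\in L_2$. As before, $\zeta_i\to0$.

If the lower limit is zero, choose $r_j\ge j^2$ with $K(2r_j)\le r_j/j^2$. Let $\bar u=\dot q$, where $q$ consists of triangular pulses with height $\pi/(2|m|)$ and slopes $\pm r_j$, starting at large integer times $j$. Then $\bar x$ is bounded, and (10) holds with $U=0$.

The vector $m$ is not a multiple of $s^*(0)$. Choose $p^0\perp s^*(0)$ with $m^{\rm T}p^0\ne0$, and put
$$X=\exp(qJ(m))\,\mathrm{col}(0,p^0).$$
The residual $\dot X-J(s^*(0)+m\dot q)X$ is bounded and vanishes between the pulses, whose total length is finite. So $X$ is admissible. Its first component $\sin(|m|q)\,m^{\rm T}p^0/|m|$ does not tend to zero, and $s_1$ is not regular.

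Now repeat the argument leading to (8). Between the pulses $K(|\bar\sigma|)$ is bounded, and we include the damping term in $f_1$. On the $j$-th pulse $|\bar\sigma|\le2r_j$ for large $j$, and we include it in $h_1$. This adds $O(\delta\sum_{j\ge t_0-1}j^{-2})$ to (8). The conclusion $e_1\not\to0$ is unchanged. ∎

## 4 Example. A leader of linear growth

### 4.1 System description

The inputs used above contain specially timed pulses. We now show that an autonomous linear generator can have the same effect. Let $n=l=1$, $\psi_0=0$ and
$$\dot{\bar x}=-\bar x+\bar u,\qquad\bar y=\bar x.$$
For $\beta\in\mathbb R^{200}/\mathbb Z^{200}$ consider the trajectory
$$\bar x=tG(t),\qquad G=\tfrac13\sin^3t+\eta(t),\qquad\eta=10^{-9}\sum_{k=1}^{200}\sin^6(\omega_kt+\pi\beta_k).\tag{12}$$
Its input $\bar u=t(G+\dot G)+G$ solves a homogeneous linear equation with constant coefficients. The phases $\beta$ affect only the initial state of this exosystem.

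**Theorem 4.** (a) *For almost every $\beta$, every network satisfying A1–A3 synchronizes with (12) under the controller (4), for all gains $\Gamma_i$.*

(b) *For every such network and every choice of the gains, there is a dense set of $\beta$ for which it does not synchronize with (12).*

The growth in (b) is the least possible. An output of a linear time-invariant exosystem that is $o(t)$ is bounded, and then Theorem 2(a) applies.

### 4.2 Theoretical study

*Proof.* Fix a node and write $s=s_i=m_1\bar x+m_2\dot{\bar x}$, where $m_1,m_2\in\mathbb R^2$ are linearly independent. For $t\ge2$,
$$|s|\gtrsim t(|G|+|\dot G|),\qquad|\dot s|\lesssim t(|G|+|\dot G|+|\ddot G|),\qquad|\ddot s|\lesssim t.\tag{13}$$

**Step 1. Ordinary windows.** We have $0\le\eta\le2\cdot10^{-7}$, and Hölder's inequality gives $|\dot\eta|\le\eta^{2/3}/6$. It follows that
$$|G|+|\dot G|\gtrsim|\sin t|^3+\eta.\tag{14}$$
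Indeed, $|G|$ alone gives this bound if $|\sin t|^3\le\eta$ or $|\sin t|^3\ge6\eta$. In the remaining case $|\cos t|>1/2$ and $|\dot G|\ge\frac13\sin^2t$.

The $N$-th *window* consists of the times $t=\pi N+x$ with $|x|\le\pi/2$. Let $\Delta=\langle N\omega+\beta\rangle$. If $|x|\ge\Delta$, then $|\sin t|\gtrsim\Delta$. If $|x|<\Delta$, some argument in $\eta$ is at distance at least $(\pi-2)\Delta$ from $\pi\mathbb Z$. So (13) and (14) give $|s|\gtrsim N\Delta^6$ on the window.

Call $N$ *ordinary* if $\Delta\ge c_0N^{-1/60}$, where $c_0>0$ is the absolute constant found in Step 4. On ordinary windows, (3) gives
$$|s|\gtrsim t^{9/10},\qquad|e^0|\le|\dot s|/|s|^2\lesssim t^{-4/5},\qquad|\dot e^0|\lesssim t^{-7/10}.\tag{15}$$
Thus $e^0$ and $\dot e^0$ are square integrable over the union of these windows.

**Step 2. Proof of (a).** The phases for which $N$ is not ordinary have measure $O(N^{-10/3})$. By the Borel–Cantelli lemma, for almost every $\beta$ all large $N$ are ordinary. Then $Y^0$ is admissible, $e^0\to0$ and $[Y^0,Y^0]=1$.

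It remains to consider an admissible $X=\mathrm{col}(e,p)$ with $[X,Y^0]=0$. The component of $p$ along $s^\perp$ tends to zero. For $v=s^{\rm T}p/|s|$, equation (1) gives
$$\frac d{dt}\frac{ev}{|s|}=v^2-e^2+O\Big(\frac{|\dot s|}{|s|^2}+\frac{|f|+|h|}{|s|}\Big).$$
By (15), $\int_t^{t+1}v^2\to0$. Hence $\int_t^{t+1}|X|^2\to0$. Since $|X|$ has a limit, $X\to0$. So $s$ is regular, and Theorem 1 proves (a).

**Step 3. Resonant windows.** Choose orthonormal coordinates in which $m_2=\mathrm{col}(|m_2|,0)$ and the second coordinate of $m_1$ is positive. With $\kappa,\mu$ from Lemma 2, define $a_1>0$ and $a_2$ by
$$|m_2|^{-1/3}(a_1m_1+a_2m_2)=\mathrm{col}(-\kappa,\mu).$$
Let $E(y)=10^{-9}\sum_k\sin^6y_k$. For large $T$ there is a vector $y^*(T)=O(T^{-1/9})$ with
$$E(y^*)=a_1T^{-2/3},\qquad\omega^{\rm T}\nabla E(y^*)=a_2T^{-2/3}.$$
To find it, put $\delta=T^{-1/9}$ and $y^*=\delta(v_1,v_2,0,\dots,0)$. Divide the equations by $\delta^6$ and $\delta^5$ respectively. At $\delta=0$ they become
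$$v_1^6+v_2^6=10^9a_1,\qquad\omega_1v_1^5+\omega_2v_2^5=0.$$
There is a solution with $v_1>0>v_2$. Its Jacobian is a nonzero multiple of $v_1^4v_2^4(\omega_2v_1-\omega_1v_2)>0$, so the implicit function theorem applies.

Call an even $N$ *resonant* if, for $T=\pi N$,
$$\langle N\omega+\beta-y^*(T)/\pi\rangle\le c_1T^{-1/3},$$
where $c_1$ is the constant found in Step 4. Since $\nabla E=O(|y|^5)$ and $\nabla^2E=O(|y|^4)$, on such a window
$$\begin{gathered}\eta(T)=a_1T^{-2/3}+O(T^{-7/9}),\qquad\dot\eta(T)=a_2T^{-2/3}+O(T^{-7/9}),\\|\ddot\eta(T+x)|\lesssim T^{-4/9}+x^4.\end{gathered}\tag{16}$$
Put $\Lambda=(|m_2|T)^{1/3}$, $\xi=\Lambda x$ and $R=T^{1/36}$. We split the window into two parts.

*Outer part, $|\xi|\ge R$.* By (16),
$$|\dot\eta|\lesssim x^2(R^{-2}+T^{-1/9}+|x|^3).$$
So for large $T$ we have $|\dot G|\ge x^2/2$ when $|x|$ is below a small constant. For larger $|x|$ we use (14). Also $|G|+|\dot G|+|\ddot G|\lesssim|x|$. Therefore $|s|\gtrsim Tx^2$ and $|\dot s|\lesssim T|x|$. By (3), on the outer part,
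$$|e^0|\lesssim\frac1{T|x|^3}\lesssim R^{-3},\qquad\int|\dot e^0|\,dt\lesssim\int_{R/\Lambda}^\infty\frac{dx}{Tx^4}\lesssim R^{-3}.\tag{17}$$

*Inner part, $|\xi|\le R$.* Since $N$ is even, (16) gives
$$G=a_1T^{-2/3}+O(T^{-7/9}),\qquad\dot G=x^2+a_2T^{-2/3}+O(RT^{-7/9}).$$
Hence
$$s/\Lambda=\mathrm{col}(\xi^2-\kappa,\ \mu)+O(RT^{-1/9}).\tag{18}$$
The function $X^*(\Lambda(t-T))$ from Lemma 2 therefore solves $\dot X=J(s)X$ up to a residual with $L_1$ norm $O(R^2T^{-1/9})=O(T^{-1/18})$. At $\xi=\pm R$, both it and $Y^0$ equal $\mathrm{col}(0,0,1)+O(1/R)$, by Lemma 2, (17) and (18).

On a resonant window define $X$ to be $Y^0$ on the outer part and $X^*(\Lambda(t-T))$ on the inner part. The inner part has length $O(RT^{-1/3})$. Thus $\int e^2$, the $L_1$ norm of the residual and the two jumps are all $O(T^{-1/36})$. For large $T$, however, $\max|e|$ on the window is bounded below by a positive constant.

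**Step 4. Choice of the phases.** Take any $\beta^{(0)}$ and a large $M_1$, and put $M_{j+1}=M_j^{200/3}$. Given $\beta^{(j-1)}$, Lemma 3 provides an even $N_j\in[M_j,3M_j]$ with $\langle N_j\omega+\beta^{(j-1)}\rangle\lesssim M_j^{-1/200}$. Set
$$\beta^{(j)}=y^*(\pi N_j)/\pi-N_j\omega\pmod{\mathbb Z^{200}}.$$
Then $\langle\beta^{(j)}-\beta^{(j-1)}\rangle\lesssim M_j^{-1/200}$. So the sequence has a limit $\beta$, which is as close to $\beta^{(0)}$ as we wish if $M_1$ is large. For $j\ge1$,
$$\langle\beta-\beta^{(j)}\rangle\lesssim M_{j+1}^{-1/200}=M_j^{-1/3}.$$
Hence all $N_j$ are resonant, with a common constant $c_1$.

Let $N$ be any other large integer. Choose $j$ with
$$M_j^{3/10}=M_{j-1}^{20}<N\le M_j^{20},$$
and put $D=|N-N_j|\ge1$. Since $D\le M_j^{20}$, Lemma 3 gives $\langle D\omega\rangle\gtrsim M_j^{-1/10}$. This is much larger than $\langle N_j\omega+\beta\rangle=O(M_j^{-1/9})$. Since also $D\le3N^{10/3}$,
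$$\langle N\omega+\beta\rangle\ge\tfrac12\langle D\omega\rangle\ge c_0N^{-1/60}$$
for an absolute constant $c_0>0$. So $N$ is ordinary.

Define $X$ as in Step 3 on the windows $N_j$, and as $Y^0$ on all other late windows. By (15) and $\sum_jN_j^{-1/36}<\infty$, it is admissible. Its first component does not tend to zero. Theorem 1 now proves (b). ∎

*Remark 4.* The failure is not caused by weak excitation. The function $\sin^3t$ and its derivative are orthogonal on every interval of length $\pi$, and $|\eta|,|\dot\eta|<10^{-5}$. Hence for every $\beta$ the smallest eigenvalue of $\int_t^{t+\pi}\bar\sigma\bar\sigma^{\rm T}$ grows like $t^2$.

## 5 Conclusions

For networks satisfying A1–A3 we have found the limits of the synchronization theorem of [1] with respect to the leader's input. The error is always bounded and square integrable. Its convergence to zero is decided by linear systems that do not involve the interconnections. Convergence holds under a linear bound on the rate of change of the leader's signals. No nondecreasing bound of larger order suffices, however slowly the signals grow. Convergence can also fail for an exosystem input of linear growth, on an open set of initial conditions of the network. Damping of linear order restores it for all inputs, and no smaller order does.

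## References

[1] A. L. Fradkov, I. A. Junussov, Decentralized adaptive synchronization in nonlinear dynamical networks with nonidentical nodes, arXiv:0912.2285, 2009.

[2] I. A. Dzhunusov, A. L. Fradkov, Adaptive synchronization of a network of interconnected nonlinear Lur'e systems, *Automation and Remote Control* 70 (2009), 1190–1205.

[3] A. Selivanov, A. Fradkov, E. Fridman, Passification-based decentralized adaptive synchronization of dynamical networks with time-varying delays, *J. Franklin Institute* 352 (2015), 52–72.

[4] A. P. Morgan, K. S. Narendra, On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$, *SIAM J. Control Optim.* 15 (1977), 163–176.

[5] B. M. Jenkins, A. M. Annaswamy, E. Lavretsky, T. E. Gibson, Convergence properties of adaptive systems and the definition of exponential stability, *SIAM J. Control Optim.* 56 (2018), 2463–2484.

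[6] M. Krstić, I. Kanellakopoulos, P. V. Kokotović, *Nonlinear and Adaptive Control Design*, Wiley, 1995.

[7] I. I. Rabi, Space quantization in a gyrating magnetic field, *Phys. Rev.* 51 (1937), 652–654.

[8] K.-A. Suominen, Parabolic level crossing models, *Optics Communications* 93 (1992), 126–130.

[9] J. W. S. Cassels, *An Introduction to Diophantine Approximation*, Cambridge University Press, 1957.
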